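\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Lip}{\operatorname{Lip}}

\title{\textsc{Uniform Convergence of $d$-max-decreasing Neural Networks by Reflection}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
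Hasan et al.\ showed that a single layer of weighted maxima, with weights sampled from a spectral measure, approximates the corresponding Pickands dependence function at the parametric rate, with a Gaussian process as the limiting error. Their proof invokes the bracketing central limit theorem. We give a one-page proof that uses no entropy, no chaining and no moment above the second. A partial derivative of a weighted maximum is a weight times $d-1$ threshold indicators, and L\'evy's reflection argument removes each indicator at the cost of a factor of two. The expected Lipschitz constant of the rescaled error is therefore bounded in the width, and tightness follows at once. We also verify the shape constraints of the network directly, and determine exactly when its output layer preserves the Gaussian limit.
\end{abstract}

\section{Introduction}

Floods at neighboring stations and crashes of related assets tend to occur together, and multivariate extreme value theory describes such joint behavior through one function on the simplex. This function obeys strong shape constraints, which makes it hard to parameterize. \citet{hasan} introduced $d$-max neural networks ($d$MNNs) for this purpose. Their main approximation result, Theorem~2 of their paper, is a functional central limit theorem as the width grows.

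At finitely many points, that result is the ordinary central limit theorem, so all of the difficulty lies in tightness. The aim of this note is to obtain tightness by hand.

\subsection*{Background: Pickands Functions and $d$MNNs}

Let $\Delta_{d-1}=\{\bw\in\R_+^d:\sum_k w_k=1\}$, with vertices $\be_1,\dots,\be_d$. For $\bs,\bw\in\R^d_+$ write
\[
f_{\bs}(\bw)=\max_{k} s_kw_k,\qquad M(\bw)=\max_k w_k .
\]
A \emph{Pickands function} is a function $A$ on $\Delta_{d-1}$ with $M\le A\le1$ whose $1$-homogeneous extension is fully $d$-max-decreasing (Appendix~\ref{sec:def}). It can be written as $A=\int f_{\bs}\,\mathrm d\Lambda(\bs)$, where the \emph{spectral measure} $\Lambda$ on $\Delta_{d-1}$ satisfies $\int s_k\,\mathrm d\Lambda=1$ for all $k$. Since $\Lambda$ has mass $d$, a \emph{spectral sample} will mean $\bS=d\,\bs$ with $\bs\sim\Lambda/d$. Then $\bS$ is bounded, $\E S_k=1$ and $A=\E f_{\bS}$.

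\begin{definition}[$d$MNN, \citealp{hasan}]
A layer with nonnegative weight matrix $\Theta$ maps $\mathbf h$ to $(\max_k\Theta_{jk}h_k)_j$. Let $L(\bw)$ be the average of the outputs of a finite composition of layers. The network adds an output layer to $L$:
\begin{equation}\label{eq:net}
A_{\bm\theta}(\bw)=\max\Big(M(\bw),\;L(\bw)+1-\sum_k w_kL(\be_k)\Big),\qquad \bw\in\Delta_{d-1}.
\end{equation}
\end{definition}

\textbf{Related Work.}
\citet{hasan} bound bracketing numbers by covering numbers of the simplex and apply the bracketing central limit theorem, as in \citet[Theorem 19.5 and Example 19.7]{vdv}. One could instead apply the theorem of \citet{jm} for Lipschitz processes, or the Kolmogorov--Chentsov tightness criterion. Each deduction is short, but leaves tightness to a general theorem. The first two theorems are proved by chaining. The third needs chaining or a Sobolev-type inequality, together with moments whose order grows with $d$.

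Within extreme value theory, the closest work is that of \citet{fs}. Their Theorem~3.4 is the functional limit theorem for $\bS=(1,X)$, and their Corollary~2.6 identifies a right derivative of an expected maximum with a distribution function. Identity~\eqref{eq:der} below is a weighted sample version of that observation. \citet{tr} study Lipschitzian laws of large numbers for random functions, with tools from Vapnik--Chervonenkis and Donsker theory.

Our tools are classical. Symmetrization and L\'evy's inequality can be found in \citet{lt}, and applying a maximal inequality once per coordinate is a device from multiparameter processes \citep{wichura,pp}. What we add is their application to the gradient of the error, where a mere bound on a supremum already gives tightness. The alternating property of maxima behind the shape constraints is also known \citep{molchanov,ressel}. We prove each of these ingredients in the form needed.

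\textbf{Our Contributions.}
\begin{enumerate}
\item We prove the uniform convergence theorem from the finite-dimensional central limit theorem and the compactness theorems of Arzel\`a--Ascoli and Prokhorov.
\item The same argument gives an explicit bound at every width, allows unbounded weights, and shows that the limit has Lipschitz paths.
\item We check the shape constraints by one factorization, and give a necessary and sufficient condition for the output layer to keep the limit Gaussian.
\end{enumerate}

\section{Shape and Convergence of $d$MNNs}

Theorems~\ref{thm:arch} and~\ref{thm:main} are numbered as in \citet{hasan}. Their proofs are independent, and the second is our main concern.

\subsection{Shape Constraints}

\begin{theorem}[Validity of the Architecture]\label{thm:arch}
If $L(\be_k)\le1$ for every $k$, in particular if all weights lie in $[0,1]$, then $A_{\bm\theta}$ is a Pickands function, whatever the depth.
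\end{theorem}

\begin{proof}[Intuition of proof]
Several layers collapse into one, so the network is a finite sum of functions $f_{\bc}$. Each alternating difference of $f_{\bc}$ is the length of an interval. See Appendix~\ref{sec:arch}.
\end{proof}

\citet{hasan} impose the restriction to $[0,1]$ in their proof, although not in their statement. Some restriction is necessary.

\begin{remark}
A single layer with rows $(2,2,0)$ and $(2,0,2)$ gives $A_{\bm\theta}(0,\frac12,\frac12)=1$ and $A_{\bm\theta}(\frac13,\frac13,\frac13)=\frac13$. The homogeneous extension equals $2$ at $(0,1,1)$ and $1$ at $(1,1,1)$, which violates~\eqref{eq:alt} with $I=\{1\}$. The violation persists if the zero weights are made slightly positive.
\end{remark}

\subsection{The Gaussian Limit}

For $g:\R_+^d\to\R$, define the seminorm $\Lip(g)=\sup_{\bu\ne\bv}|g(\bu)-g(\bv)|/\|\bu-\bv\|_\infty$. The space $C(\Delta_{d-1})$ carries the supremum norm $\|\cdot\|$.

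\begin{theorem}[Uniform Convergence]\label{thm:main}
Let $\bS,\bS^{(1)},\bS^{(2)},\dots$ be i.i.d.\ vectors in $\R_+^d$ with finite second moments, for instance samples from any spectral measure. Put
\[
A=\E f_{\bS},\qquad \tilde A_n=\frac1n\sum_{j=1}^n f_{\bS^{(j)}},\qquad \GG_n=\sqrt n\,(\tilde A_n-A).
\]
Then, for every $n$,
\begin{equation}\label{eq:lip}
\E\Lip(\GG_n)\le K:=2^d\sum_{k=1}^d(\E S_k^2)^{1/2}.
\end{equation}
Moreover, $\GG_n$ converges weakly in $C(\Delta_{d-1})$ to a zero mean Gaussian process $\GG$ with Lipschitz paths and covariance $\operatorname{Cov}(f_{\bS}(\bu),f_{\bS}(\bv))$.
\end{theorem}

\begin{proof}[Intuition of proof]
Attach random signs to the $n$ neurons. A neuron contributes to the $k$th partial derivative when its $k$th input beats each of the other $d-1$. Each such comparison selects an initial segment of the neurons in a suitable order, and reflection bounds the largest partial sum by twice the full sum in expectation. See Appendix~\ref{sec:main}.
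\end{proof}

\subsection{The Output Layer}

The single layer network in the proof of \citet[Appendix B.2]{hasan} is $\tilde A_n$, so Theorem~\ref{thm:main} contains the result established there. Their main text uses the symbol for the full network~\eqref{eq:net} with $L=\tilde A_n$. The next corollary settles that reading as well. Define
\[
\HH(\bw)=\GG(\bw)-\sum_kw_k\GG(\be_k),\qquad
V(\bw)=\operatorname{Var}\big(f_{\bS}(\bw)-\bS^T\bw\big),\qquad
Z=\{\bw\in\Delta_{d-1}:A(\bw)=M(\bw)\}.
\]

\begin{corollary}[Convergence with the Output Layer]\label{cor:out}
Let $\bS$ be a spectral sample and $L=\tilde A_n$. Then $\E\|A_{\bm\theta}-A\|\le2K/\sqrt n$. Furthermore:
\begin{enumerate}
\item[(a)] If $V=0$ on $Z$, then $\sqrt n(A_{\bm\theta}-A)$ converges weakly in $C(\Delta_{d-1})$ to the zero mean Gaussian process $\HH$. This holds whenever $\Lambda$ has support $\Delta_{d-1}$, as is stipulated in the proof of \citet{hasan}.
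\item[(b)] If $V(\bw)>0$ for some $\bw\in Z$, then $\sqrt n(A_{\bm\theta}-A)(\bw)$ converges in law to $\max(\HH(\bw),0)$, which is not Gaussian.
\end{enumerate}
\end{corollary}

\begin{proof}[Intuition of proof]
The correction of the margins is linear, and in the limit the outer maximum acts only where $A$ touches $M$. See Appendix~\ref{sec:out}.
\end{proof}

\begin{remark}
Case (b) occurs. If $\bS$ is $(\frac32,\frac12)$ or $(\frac12,\frac32)$ with equal probabilities and $\bw=(\frac34,\frac14)$, then $A(\bw)=M(\bw)=\frac34$ and $V(\bw)=\frac1{64}$.
\end{remark}

\section{Concluding Remarks}

The Gaussian limit for sampled $d$MNNs comes down to one estimate, \eqref{eq:lip}. Its factor $2^d$ records the whole proof: one symmetrization and $d-1$ reflections.

\textbf{Limitations.}
The constant is exponential in $d$, whereas entropy methods bound the uniform error with a constant polynomial in $d$. This does not affect the limit theorem, in which $d$ is fixed. Like the original result, Theorem~\ref{thm:main} concerns sampled weights and says nothing about trained ones.

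\textbf{Future Work.}
It would be useful to know the best dependence on $d$ in~\eqref{eq:lip}, and whether a similar estimate holds for networks fitted to block maxima.

\appendix

\section{Definitions and Standard Facts}\label{sec:def}

A function $\ell:\R_+^d\to\R$ is \emph{fully $d$-max-decreasing} if, for all $\mathbf 0\le\bu\le\bv$ and all nonempty $I\subseteq\{1,\dots,d\}$,
\begin{equation}\label{eq:alt}
\sum_{J\subseteq I}(-1)^{|J|+1}\ell(\bu^J)\ge0,
\end{equation}
where $\bu^J$ has coordinates $v_k$ for $k\in J$ and $u_k$ otherwise. This is the inequality in \citet[Appendix A]{hasan} after setting $\bu=-\mathbf y$, $\bv=-\mathbf x$ and $I=E^c$.

Besides the central limit theorem for i.i.d.\ square integrable vectors, we use two facts about $C(\Delta_{d-1})$.
\begin{enumerate}
\item (Arzel\`a--Ascoli) The set $\mathcal K_r$ of $r$-Lipschitz functions bounded in absolute value by $r$ is compact.
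\item (Prokhorov) A tight sequence whose finite-dimensional laws converge is weakly convergent, and its limit has the limiting finite-dimensional laws.
\end{enumerate}

\section{Proofs}

\subsection{Validity of the Architecture}\label{sec:arch}

\begin{proof}[Proof of Theorem~\ref{thm:arch}]
Two layers compose to one, because
\[
\max_i\Theta'_{ji}\max_k\Theta_{ik}w_k=\max_k\big(\max_i\Theta'_{ji}\Theta_{ik}\big)w_k .
\]
Hence $L$ is a finite sum of functions $f_{\bc}$ with $\bc\ge\mathbf 0$. As $L(\be_k)\le1$, so is
\[
\ell(\bw):=L(\bw)+\sum_k\big(1-L(\be_k)\big)w_k .
\]
Since $\ell(\be_k)=1$, the vectors $\bc$ occurring in $\ell$ add up to $(1,\dots,1)$. Summing $c_kw_k\le f_{\bc}(\bw)\le\bc^T\bw$ over them gives $M\le\ell\le1$ on $\Delta_{d-1}$. In particular $A_{\bm\theta}=\max(M,\ell)=\ell$ there.

It remains to check~\eqref{eq:alt} for $f_{\bc}(\bw)=\int_0^\infty\big(1-\prod_k\ind{c_kw_k\le t}\big)\,\mathrm dt$. In the alternating sum, the constant $1$ cancels and the rest factors:
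\[
\sum_{J\subseteq I}(-1)^{|J|+1}f_{\bc}(\bu^J)
=\int_0^\infty\prod_{k\notin I}\ind{c_ku_k\le t}\prod_{k\in I}\ind{c_ku_k\le t<c_kv_k}\,\mathrm dt\ge0.\qedhere
\]
\end{proof}

\subsection{Uniform Convergence}\label{sec:main}

Let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs, independent of everything else.

\begin{lemma}[L\'evy's Reflection Inequality]\label{lem:levy}
For every finite nonempty $T\subset\R^n$ and all real $x_1,\dots,x_n$,
\[
\E\max_{\mathbf a\in T,\;t\in\R}\Big|\sum_j\varepsilon_ja_j\ind{x_j\le t}\Big|
\le2\,\E\max_{\mathbf a\in T}\Big|\sum_j\varepsilon_ja_j\Big| .
\]
\end{lemma}

\begin{proof}
Relabel so that $x_1\le\dots\le x_n$. Every sum on the left is then a partial sum. Fix $y>0$, reveal the signs in order, and stop at the first $m$, if any, such that $|\sum_{j\le m}\varepsilon_ja_j|>y$ for some $\mathbf a\in T$. Choose such an $\mathbf a$ using only the revealed signs. Given these signs, $\sum_{j>m}\varepsilon_ja_j$ is symmetric, so $|\sum_{j\le n}\varepsilon_ja_j|>y$ with conditional probability at least $\frac12$. Thus the left maximum is at most twice as likely to exceed $y$ as the right one. Integrate over $y$.
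\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Symmetrization.}
Take an independent copy $(\bar{\bS}^{(j)})$ of the sample and set
\[
D=\frac1{\sqrt n}\sum_j\big(f_{\bS^{(j)}}-f_{\bar{\bS}^{(j)}}\big),\qquad
R=\frac1{\sqrt n}\sum_j\varepsilon_jf_{\bS^{(j)}} .
\]
Averaging $D$ over the copy gives $\GG_n$, and multiplying the $j$th term of $D$ by $\varepsilon_j$ for every $j$ leaves its law unchanged. Jensen's inequality and the triangle inequality therefore give
\begin{equation}\label{eq:sym}
\E\Lip(\GG_n)\le\E\Lip(D)\le2\,\E\Lip(R).
\end{equation}
(These seminorms are measurable, since by continuity they can be computed over rational points.)

\textbf{Reflection.}
Condition on the sample. The function $R$ is continuous and piecewise linear. Changing one coordinate at a time shows that $\Lip(R)\le\sum_k\sup_{\bw}|\partial_kR(\bw)|$, where $\partial_k$ is the right partial derivative and $\bw$ ranges over $(0,\infty)^d$. Now $\partial_kf_{\bs}(\bw)$ equals $s_k$ if $s_iw_i\le s_kw_k$ for all $i$, and $0$ otherwise. Hence
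\begin{equation}\label{eq:der}
\partial_kR(\bw)=\frac1{\sqrt n}\sum_{j:\,S^{(j)}_k>0}\varepsilon_jS_k^{(j)}\prod_{i\ne k}\ind{S_i^{(j)}/S_k^{(j)}\le t_i},\qquad t_i=w_k/w_i .
\end{equation}
Maximize the absolute value over all thresholds $t_i$. Lemma~\ref{lem:levy} removes any one indicator, with $T$ the finite set of coefficient vectors obtained as the other thresholds vary. After $d-1$ applications,
\[
\E_\varepsilon\sup_{\bw}|\partial_kR(\bw)|
\le2^{d-1}\,\E_\varepsilon\Big|\frac1{\sqrt n}\sum_j\varepsilon_jS_k^{(j)}\Big| .
\]
Without the conditioning, the normalized sum on the right has second moment $\E S_k^2$. Taking expectations, summing over $k$ and using~\eqref{eq:sym} proves~\eqref{eq:lip}.

\textbf{Compactness.}
Since $\GG_n(\mathbf 0)=0$, we have $\|\GG_n\|\le\Lip(\GG_n)$. Markov's inequality gives $\PP(\GG_n\notin\mathcal K_r)\le K/r$ for all $n$, so the sequence is tight. By the central limit theorem, its finite-dimensional laws converge to zero mean Gaussian laws with the stated covariance. Therefore $\GG_n$ converges weakly to $\GG$. As $\mathcal K_r$ is closed, also $\PP(\GG\notin\mathcal K_r)\le K/r$, so $\GG$ has Lipschitz paths.
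\end{proof}

\subsection{Convergence with the Output Layer}\label{sec:out}

\begin{proof}[Proof of Corollary~\ref{cor:out}]
Let $\HH_n(\bw)=\GG_n(\bw)-\sum_kw_k\GG_n(\be_k)$. This is a continuous linear image of $\GG_n$, so it converges weakly to $\HH$. It satisfies $\|\HH_n\|\le2\Lip(\GG_n)$, $\Lip(\HH_n)\le(d+1)\Lip(\GG_n)$ and $\E\HH_n(\bw)^2=\E\HH(\bw)^2=V(\bw)$. Because $A(\be_k)=1$, definition~\eqref{eq:net} reads
\[
X_n:=\sqrt n\,(A_{\bm\theta}-A)=\max\big(\HH_n,\,-\sqrt n\,(A-M)\big).
\]
As $A\ge M$, we get $|X_n|\le|\HH_n|$, which gives the rate. On $Z$ we have $X_n=\max(\HH_n,0)$, which gives~(b).

Suppose that $V=0$ on $Z$. Almost surely $\HH_n$ vanishes on a countable dense subset of $Z$, hence on $Z$. Fix $\delta>0$. Within distance $\delta$ of $Z$,
\[
|X_n-\HH_n|\le|\HH_n|\le(d+1)\delta\Lip(\GG_n).
\]
On the rest of the simplex, $A-M\ge c_\delta>0$ by compactness, so $X_n=\HH_n$ there unless $2\Lip(\GG_n)>c_\delta\sqrt n$. By~\eqref{eq:lip}, for every $\eta>0$,
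\[
\PP\big(\|X_n-\HH_n\|>\eta\big)\le\frac{(d+1)\delta K}{\eta}+\frac{2K}{c_\delta\sqrt n}.
\]
Letting $n\to\infty$ and then $\delta\to0$ shows that $X_n$ has the same weak limit as $\HH_n$.

Finally, let $\Lambda$ have full support. If $\bw$ is not a vertex, choose $k$ with $w_k=M(\bw)$ and $i\ne k$ with $w_i>0$. Then $S_iw_i>S_kw_k$ with positive probability, so $A(\bw)>\E S_kw_k=M(\bw)$. Thus $Z$ consists of the vertices, where $V=0$. This completes~(a).
\end{proof}

\end{document}
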